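# CONVERGENCE AND DIVERGENCE OF THE DOUBLE KARHUNEN-LOÈVE EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double functional principal component analysis expands repeatedly observed curves $X(t|s)$ in $t$ at each longitudinal time $s$, and then expands each score in $s$. Each step obeys Mercer's theorem. We ask whether their composition does, for processes whose first step eigenvalues do not cross. Uniform convergence in mean square holds if $X$ is mean square Hölder of order $\alpha>1/2$ in $t$, and can fail at $\alpha=1/2$. For Gaussian processes that are also Hölder in $s$, almost sure uniform convergence holds if $\alpha>1$ and can fail at $\alpha=1$, although the ordinary Karhunen-Loève expansion needs only continuous paths. More generally, with smoothness $\beta$ in $s$, equivalent second and $q$th moments, and $q\beta>1$, the boundary for uniform convergence of paths is $1/\alpha+1/(q\beta)=1$. The counterexamples at $1/2$ and $1$ are infinitely differentiable in $s$ and cover truncation by fraction of variance explained. One has uniformly Lipschitz paths and satisfies the conditions on the process under which the method was introduced, yet the expansion of every path diverges at a dense set of times. Even for infinitely differentiable Gaussian processes, convergence at a fixed time can be arbitrarily slow.

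**KEY WORDS:** Functional principal components, Hölder continuity, Mercer's theorem, principal surfaces, repeated functional data, uniform convergence.

## 1. INTRODUCTION

Functional principal component analysis (FPCA) is used to reconstruct curves, and reconstructions are read at individual points. Two classical facts justify this. By Mercer's theorem, the Karhunen-Loève expansion of a mean square continuous process converges uniformly in mean square. For Gaussian processes with continuous paths it also converges uniformly with probability one (Itô and Nisio 1968).

For curves recorded repeatedly over a longitudinal time $s$, Chen and Müller (2012) proposed applying FPCA twice, which gives

$$X(t|s)=\mu(t|s)+\sum_{k}\xi_k(s)\phi_k(t|s)=\mu(t|s)+\sum_{k}\sum_p\zeta_{kp}\psi_{kp}(s)\phi_k(t|s). \tag{1}$$

As an iterated limit, first in $p$ and then in $k$, this follows from Mercer's theorem. A fitted model, however, truncates both indices together. We ask whether the resulting finite sums converge.

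Chen and Müller (2012, Corollary 1) state convergence in probability at fixed points, for Lipschitz paths. Marginal FPCA (Park and Staicu 2015; Chen, Delicado and Müller 2017) replaces $\phi_k(t|s)$ by functions of $t$ alone, and its optimality theory concerns integrated error. Mercer's theorem has been extended to Hilbert space valued processes (Santoro, Waghmare and Panaretos 2023) and to derivatives (Rademacher 2026), in both cases for a single eigenexpansion. Jeong and Townsend (2024) showed that it can fail for indefinite or asymmetric kernels, whereas all kernels in (1) are covariances. Fefferman (1971) found an analogous gap between one and two indices for Fourier series. We know of no previous convergence threshold or divergence example for (1).

We find that the composition can lose two factors of $K^{1/2}$, where $K$ is the number of first step components. The scores $\xi_k(s)$ are uncorrelated at fixed $s$, but their residuals after the second step can be correlated, and this costs one factor. In addition, the eigenfunctions can rotate with $s$, so that every path meets a time at which the residuals have matching signs. This costs the other.

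Our sufficient condition $\alpha>1/2$ follows the pattern of Bernstein's theorem on absolutely convergent Fourier series and of Smithies (1937) on singular expansions. The main contributions are the counterexamples and the higher threshold for sample paths. This threshold is due to the moving eigenfunctions: for processes that are smooth in $s$, marginal FPCA needs only $\alpha>1/2$.

Section 2 defines the truncations and Section 3 states the results. Section 4 describes the block from which all counterexamples are built, and Section 5 contains a discussion. Assumptions and proofs are in the Appendices.

## 2. TRUNCATED DOUBLE EXPANSIONS

Let $t,s\in[0,1]$ and $\mu=0$, and write $\|V\|_q=(E|V|^q)^{1/q}$. The kernel $G(t_1,t_2|s)=E\{X(t_1|s)X(t_2|s)\}$ has eigenvalues $\lambda_k(s)$ and eigenfunctions $\phi_k(\cdot|s)$. The scores are $\xi_k(s)=\int X(t|s)\phi_k(t|s)dt$. The covariance of $\xi_k$ has positive eigenvalues $\gamma_{k1}\ge\gamma_{k2}\ge\cdots$, eigenfunctions $\psi_{kp}$ and scores $\zeta_{kp}$. Only pairs $(k,p)$ with $\gamma_{kp}>0$ are considered.

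Let $\mathcal L$ be the closed linear span of the variables $X(t|s)$. For a finite set $\Lambda$ of pairs, let $\Pi_k^\Lambda$ be the orthogonal projection of $\mathcal L$ onto the span of $\{\zeta_{kp}:(k,p)\in\Lambda\}$. The truncated expansion is

$$X_\Lambda(t|s)=\sum_{(k,p)\in\Lambda}\zeta_{kp}\psi_{kp}(s)\phi_k(t|s)=\sum_k\{\Pi_k^\Lambda\xi_k(s)\}\,\phi_k(t|s). \tag{2}$$

A sequence $\Lambda_n$ is *exhausting* if each pair belongs to $\Lambda_n$ for all large $n$. Three rules yield increasing exhausting families $\Lambda(\eta)$ as $\eta\downarrow0$.

**Rule A (*Rectangles*).** Keep $k\le K=\lceil1/\eta\rceil$ and $p\le P(K)$. Here $P(K)\ge K$ is a prescribed nondecreasing function, which may grow arbitrarily fast.

**Rule B (*Decreasing Variance*).** Keep the pairs with $\gamma_{kp}>\eta$.

**Rule C (*Fraction of Variance Explained*).** This is the rule of Chen and Müller (2012). Put $f_K=\max_s\{\sum_{k>K}\lambda_k(s)/\sum_k\lambda_k(s)\}$. Keep $k\le K$ for the least $K$ with $f_K<\eta$. For each such $k$, keep $p\le P_k$ for the least $P_k$ with $\sum_{p>P_k}\gamma_{kp}<\eta\sum_p\gamma_{kp}$.

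The principal surfaces $\psi_{kp}(s)\phi_k(t|s)$ are orthonormal, so the error integrated over $t$ and $s$ tends to zero under each rule.

## 3. THEORETICAL PROPERTIES

The conditions are listed in Appendix A. Condition (C.1) requires mean square continuity and noncrossing eigenvalues. Conditions (C.2) and (C.3) are mean square Hölder conditions of order $\alpha$ in $t$ and $\beta$ in $s$. Condition (C.4) bounds $\|V\|_q$ by a multiple of $\|V\|_2$ on $\mathcal L$. It is automatic for $q=2$, and Gaussian processes satisfy it for all $q$.

**Theorem 1.** (*Mean Square Convergence*) *Under (C.1) and (C.2) with $\alpha>1/2$, every exhausting sequence satisfies*
$$\sup_{t,s}E\{X(t|s)-X_{\Lambda_n}(t|s)\}^2\to0.$$

**Theorem 2.** (*Convergence of Paths*) *Assume (C.1)-(C.4) with*
$$\frac1\alpha+\frac1{q\beta}<1.$$
*Then $X$ has a continuous version, and every exhausting sequence satisfies*
$$E\sup_{t,s}|X(t|s)-X_{\Lambda_n}(t|s)|^q\to0.$$
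*If $X$ is Gaussian and satisfies (C.1)-(C.3) with $\alpha>1$ and any $\beta>0$, then the supremum also tends to zero almost surely along every increasing exhausting sequence.*

Neither result needs a quantitative bound on the eigenvalue gaps. The next theorem shows that the exponents $1/2$ and $1$ are exact, however smooth the process is in $s$. A set is *residual* if it contains a countable intersection of dense open sets. Residual subsets of $[0,1]$ are dense and uncountable.

**Theorem 3.** (*Divergence*) *Fix $P(\cdot)$ and let $t_0=1/7$. Each of the following processes exists, satisfies (C.1) and (C.3) for every $\beta$, and has continuous paths. The conclusions hold under each of Rules A, B and C.*

*(a) A Gaussian process satisfying (C.2) with $\alpha=1/2$, such that for a residual set of $s$,*
$$\limsup_{\eta\to0}E\{X(t_0|s)-X_{\Lambda(\eta)}(t_0|s)\}^2=\infty.$$

*(b) A Gaussian process satisfying (C.2) with $\alpha=1$, such that almost every path has a residual set of $s$ on which*
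$$\limsup_{\eta\to0}|X_{\Lambda(\eta)}(t_0|s)|=\infty. \tag{3}$$

*(c) A bounded process with $|X(t|s)-X(t'|s')|\le C(|t-t'|+|s-s'|)$ for a nonrandom $C$, whose kernel $G$ has bounded second partial derivatives and whose scores $\xi_k$ have infinitely differentiable covariances, such that every path has a residual set of $s$ on which (3) holds.*

The process in (c) meets all smoothness, moment and eigenvalue conditions that Chen and Müller (2012) place on $X$. Under their conditions, therefore, the truncation error vanishes in mean square at each fixed point by Theorem 1, while the truncated surfaces can be unbounded for every subject. By (a), even convergence in probability at a fixed point can fail for curves with the mean square regularity of Brownian motion.

The dependence on $q$ and $\beta$ in Theorem 2 is also sharp.

**Theorem 4.** (*Finite Moments*) *Fix $P(\cdot)$. Let $q\ge2$, $q\beta>1$ and $1/\alpha+1/(q\beta)>1$. There is a process with continuous paths satisfying (C.1)-(C.4) such that, under Rule A, every path has*
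$$\limsup_{\eta\to0}\sup_{t,s}|X(t|s)-X_{\Lambda(\eta)}(t|s)|=\infty.$$

Where convergence does hold, smoothness alone gives no rate.

**Theorem 5.** (*Arbitrarily Slow Convergence*) *Fix $P(\cdot)$ and a positive function $r$ with $r(\eta)\to0$ as $\eta\to0$. There is a Gaussian process satisfying (C.1), with infinitely differentiable paths, such that under each of Rules A, B and C, for a residual set of $s$,*
$$\limsup_{\eta\to0}\frac1{r(\eta)}E\int\{X(t|s)-X_{\Lambda(\eta)}(t|s)\}^2dt=\infty.$$

The last two results identify the source of these failures. They can be avoided by choosing $P$ according to the gaps, or, for processes smooth in $s$ with $\alpha>1/2$, by holding the eigenfunctions fixed.

**Proposition 1.** *Assume (C.1)-(C.3) with $\alpha>0$ and $0<\beta\le1$. Let $\Delta_K=\min_{k\le K}\min_s\{\lambda_k(s)-\lambda_{k+1}(s)\}$. For $\Lambda=\{k\le K,\ p\le P\}$,*
$$\sup_{t,s}\|X(t|s)-X_\Lambda(t|s)\|_2\le C\big(K^{-\alpha}+K^{1/2}\Delta_K^{-3/2}P^{-\beta}\big).$$

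**Proposition 2.** (*Marginal FPCA*) *Replace $\phi_k(\cdot|s)$ by the eigenfunctions of $\int G(\cdot,\cdot|s)ds$, in the scores and in (2). If (C.2) holds with $\alpha>1/2$ and (C.3) holds for every $\beta$, then $E\sup_{t,s}|X-X_{\Lambda_n}|^2\to0$ for every exhausting sequence.*

## 4. CONSTRUCTION OF DIVERGENT EXPANSIONS

When $d$ eigenvalues nearly coincide, a very small perturbation can prescribe their eigenfunctions as functions of $s$. We use one family of bases at almost all times, and this family determines the second step. At a few other times we switch to a Hadamard basis.

Let $d=2^m$ with $m\ge1$. Index coordinates by $i=(a,x)$ and components by $k=(b,y)$, where $a,b\in\mathbb F_2$ and $x,y\in\mathbb F_2^{m-1}$. Let $S_k$ be the projection of $\mathbb R^d$ onto the $d/2$ coordinates with $a+b+x\cdot y=0$.

For a sign vector $u\in\{\pm1\}^d$ with $u_0=1$, define the orthogonal matrix $Q$, with columns $Q_k$, and the matrix $A_u$ by

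$$Q_{ik}=d^{-1/2}u_i(-1)^{i\cdot k},\qquad A_u=\sum_kQ_kQ_k^\top S_k.$$

With $H=\{i:a=1\}$, a set of size $d/2$,

$$(A_u)_{0i}=\frac{u_i}{2d}\sum_{b,y}(-1)^{ab+x\cdot y}\{1+(-1)^{a+b+x\cdot y}\}=\frac12 1\{i=0\}-\frac{u_i}2 1\{i\in H\}.$$

Hence, for $z\in\mathbb R^d$,

$$\{(I-A_u)z\}_0=\frac12\Big(z_0+\sum_{i\in H}u_iz_i\Big). \tag{4}$$

For standardized uncorrelated $z_i$ and fixed $u$, this has standard deviation of order $d^{1/2}$. For $|z_i|$ of order one and $u_i=\operatorname{sign}z_i$, it has order $d$. Lemma 1 realizes (4) as a truncation error. It takes the following inputs.

- Orthonormal continuous functions $e_i(t)$, $i\in\mathbb F_2^m$.
- Infinitely differentiable functions $\chi_1(s),\dots,\chi_N(s)$ with $\sum\chi_r^2=1$, each equal to 1 on an interval, called its plateau. For $N=1$ take $\chi_1=1$.
- An integer $P^*\ge Nd/2$, and centered orthonormal variables $Z_i^r$ for $r\le N+L$, where $L=P^*-Nd/2$.
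- A finite set $F\subset(0,1)$, with a sign vector $u(s)$ for each $s\in F$.

Put $Y_i(s)=\sum_{r\le N}\chi_r(s)Z_i^r$. Below, "within $\rho$" refers to each coefficient in the variables $Z_i^r$. The number of these variables does not depend on $\rho$.

**Lemma 1.** *For every $\rho>0$ and integer $\ell$ there is a process $B(t|s)=\sum_i\tilde Y_i(s)e_i(t)$, where the $\tilde Y_i$ are linear in the $Z^r_{i'}$ with infinitely differentiable coefficients, with the following properties.*

*(i) $\tilde Y$ and its first $\ell$ derivatives are within $\rho$ of those of $Y$. At every $s$, $B$ has exactly $d$ positive first step eigenvalues. They are distinct and lie in $[1,2]$.*

*(ii) If $P^*$ second step terms are kept for every $k$, then at each $s\in F$ the coordinate vector of the truncated expansion in the basis $e_i$ is within $\rho$ of $A_{u(s)}Y(s)$.*

*(iii) If $N=1$, then (ii) also holds with $d/2$ terms. For each $k$, the first $d/2$ second step eigenvalues differ from $2/d$ by at most $\rho$, and the others sum to at most $\rho$.*

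## 5. DISCUSSION

The fraction of variance explained controls integrated error. Theorems 3 and 5 show that further conditions are needed before it can be used to judge a fitted curve at a particular time, or a fitted surface in the supremum norm.

The scores themselves are adequate. Suppose that $X(t|s)$ is projected onto all retained scores jointly, instead of one $k$ at a time as in (2). The scores span $\mathcal L$, so these projections converge strongly to the identity, and hence uniformly on the compact set $\{X(t|s)\}$. For a Gaussian process with continuous paths and increasing $\Lambda_n$, the projected surfaces form a closed martingale in $C([0,1]^2)$ and converge almost surely. Joint regression thus restores both classical properties, at the price of the product form of the surfaces. The two reconstructions agree when all $\zeta_{kp}$ are uncorrelated.

Our results concern the population expansion, which is the target of the estimated one. The counterexamples use very small eigenvalue gaps and are not meant to describe typical data. For finite $q$ and $\beta$, the case $1/\alpha+1/(q\beta)=1$ remains open.

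### Appendix A: Assumptions and Notations

For an $L^2(\Omega)$-valued function on $[0,1]$, the $C^\alpha$ norm is the sum of the suprema of its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constant of order $\alpha-\lceil\alpha\rceil+1$ of the last one. Thus $\alpha=1$ means Lipschitz. Constants $c,C$ may change from line to line.

(C.1) $X$ is centered and mean square continuous, and $\lambda_1(s)>\lambda_2(s)>\cdots>0$ for every $s$.

(C.2) $\sup_s\|X(\cdot|s)\|_{C^\alpha}<\infty$.

(C.3) $\sup_t\|X(t|\cdot)\|_{C^\beta}<\infty$.

(C.4) For some $2\le q<\infty$ and $\kappa<\infty$, $\|V\|_q\le\kappa\|V\|_2$ for all $V\in\mathcal L$.

Under (C.1) we choose each $\phi_k$ jointly continuous. Then $\xi_k$ is mean square continuous, and Mercer's theorem applies in both steps.

### Appendix B: Proofs

We begin with a bound for a single expansion. Its first part is classical. For related bounds on Mercer remainders, see Takhanov (2023).

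**Lemma 2.** *Let $\|V\|_{C^\alpha}\le M$, and let $(\lambda_k,\phi_k)$ be the ordered eigenpairs of its covariance. With constants depending only on $\alpha$,*
$$\lambda_k\le CM^2k^{-2\alpha-1},\qquad\sup_t\sum_{k:\lambda_k\le\tau}\lambda_k\phi_k(t)^2\le C(M^2d^{-2\alpha}+\tau d)\quad(d\ge1,\ \tau>0).$$

*Proof.* Piecewise polynomial approximation on $d$ equal cells has error at most $CMd^{-\alpha}$. By optimality of the eigenfunctions, $\sum_{k>\lceil\alpha\rceil d}\lambda_k\le CM^2d^{-2\alpha}$. Monotonicity gives the first bound.

Let $\Pi$ project onto the scores with $\lambda_k\le\tau$, so that the second sum equals $\|\Pi V(t)\|_2^2$. On an interval of length $1/d$ containing $t$, take a kernel $v$ that reproduces at $t$ all polynomials of degree less than $\alpha$, with $\int|v|\le C$ and $\int v^2\le Cd$. Then $\|\Pi V(t)-\int v\,\Pi V\|_2\le CMd^{-\alpha}$ and $\|\int v\,\Pi V\|_2^2\le\tau\int v^2$. ∎

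Under (C.2), choose $C_0$ with $\lambda_k(s)\le C_0k^{-2\alpha-1}$. For $j\ge0$ put
$$\tau_j=C_02^{-j(2\alpha+1)},\qquad\mathcal K_j(s)=\{k:\tau_{j+1}<\lambda_k(s)\le\tau_j\}.$$
Lemma 2 with $d=2^j$ gives, uniformly in $t$ and $s$,

$$\mathcal K_j(s)\subset\{k<2^{j+1}\},\qquad\sum_{k\in\mathcal K_j(s)}\phi_k(t|s)^2\le C2^j. \tag{5}$$

Also, every $k\ge2^J$ belongs to some $\mathcal K_j(s)$ with $j\ge J$.

**Proof of Theorem 1.** We have $X-X_\Lambda=\sum_k\{(I-\Pi_k^\Lambda)\xi_k\}\phi_k$ and $\|(I-\Pi_k^\Lambda)\xi_k(s)\|_2\le\lambda_k(s)^{1/2}$. By (5) and the Cauchy-Schwarz inequality, the terms with $k\ge2^J$ contribute at most
$$C\sum_{j\ge J}2^j\tau_j^{1/2}\le C2^{-J(\alpha-1/2)},$$
for every $\Lambda$. Each of the finitely many other terms tends to zero uniformly, by Mercer's theorem for $\xi_k$. ∎

**Proof of Theorem 2.** Put $\beta'=\min(\beta,1)$, so that $q\beta'>1$. Suppose that $W(t|s)\in\mathcal L$ satisfies, for $s,s'$ in an interval of length $h$,

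$$\|W(t|s)\|_2\le\delta,\qquad\|W(t|s)-W(t|s')\|_2\le\delta(|s-s'|/h)^{\beta'}. \tag{6}$$

By (C.4), Minkowski's inequality and Kolmogorov's continuity theorem, $s\mapsto W(\cdot|s)\in L^2[0,1]$ has a continuous version on that interval, with

$$\Big\|\sup_s\|W(\cdot|s)\|_{L^2[0,1]}\Big\|_q\le C\delta. \tag{7}$$

Contractions of $\mathcal L$ preserve (6). In particular, for any orthogonal projection $\Pi$ of $\mathcal L$, the process $\Pi\xi_k(s)=\int\Pi X(t|s)\phi_k(t|s)dt$ has a continuous version. Define
$$m_{kj}(\Pi)=\sup\{|\Pi\xi_k(s)|:\lambda_k(s)\le\tau_j\},$$
with value zero if the set is empty. We claim that, uniformly in $k$ and $\Pi$,

$$\|m_{kj}(\Pi)\|_q\le C2^{-j\alpha}N_j^{1/q},\qquad N_j=\lceil2^{j\alpha/\beta}\rceil. \tag{8}$$

Split the range of $s$ into $N_j$ equal intervals and fix one. Interpolate $X$ in $s$ by a polynomial at $\lceil\beta\rceil$ equispaced nodes. At each node, interpolate in $t$ by piecewise polynomials of degree less than $\alpha$ on $2^j$ cells. The interpolant takes values in a subspace $\mathcal F\subset\mathcal L$ of dimension at most $C2^j$. By (C.2) and (C.3), the remainder $W$ satisfies (6) with $\delta=C2^{-j\alpha}$. If $\Pi_{\mathcal F}$ projects onto $\mathcal F$, then

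$$\Pi\xi_k(s)=\Pi\Pi_{\mathcal F}\xi_k(s)+\int\Pi(I-\Pi_{\mathcal F})W(t|s)\,\phi_k(t|s)dt.$$

By (7), the supremum of the last term has $q$-norm at most $C2^{-j\alpha}$.

Let $V_l$ be an orthonormal basis of $\mathcal F$. Wherever $\lambda_k(s)\le\tau_j$, the first term is at most $\tau_j^{1/2}\{\sum_l(\Pi V_l)^2\}^{1/2}$ in absolute value. This bound is free of $s$ and has $q$-norm at most $C\tau_j^{1/2}2^{j/2}=C2^{-j\alpha}$. Summing $q$th powers over the $N_j$ intervals proves (8).

For any projections $\Pi_k$, (5) gives
$$\sup_{t,s}\sum_{k\in\mathcal K_j(s)}|\Pi_k\xi_k(s)\,\phi_k(t|s)|\le C2^{j/2}\Big\{\sum_{k<2^{j+1}}m_{kj}(\Pi_k)^2\Big\}^{1/2}.$$
By (8), the right side has $q$-norm at most $C2^{-j\nu}$, where $\nu=\alpha-1-\alpha/(q\beta)>0$. Taking $\Pi_k=I$ shows that $\sum\xi_k\phi_k$ converges uniformly almost surely, which gives a continuous version of $X$. Taking $\Pi_k=I-\Pi_k^\Lambda$ bounds the contribution of $k\ge2^J$ to the error by $C2^{-J\nu}$, for every $\Lambda$.

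It remains to treat a fixed $k$. Let $\Pi$ project onto the closed span of all $\zeta_{kp}$, and put $W_n=(\Pi-\Pi_k^{\Lambda_n})X$. Then
$$|(I-\Pi_k^{\Lambda_n})\xi_k(s)|\le\|W_n(\cdot|s)\|_{L^2[0,1]}.$$
Strong convergence of the projections and compactness give $\delta_n=\sup_{t,s}\|W_n(t|s)\|_2\to0$. Applying (7) on $N$ equal intervals bounds the $q$-norm of the supremum over $s$ by $CN^{1/q}(\delta_n+N^{-\beta'})$. Let $n\to\infty$ and then $N\to\infty$.

In the Gaussian case, choose $q$ so large that $\nu>0$. For increasing $\Lambda_n$, the projections $\Pi_k^{\Lambda_n}$ are conditional expectations, so $\Pi_k^{\Lambda_n}\xi_k$ is a closed martingale in $C[0,1]$. It converges almost surely to $\xi_k$. By Doob's inequality, (8) also holds for $\sup_nm_{kj}(\Pi_k^{\Lambda_n})$. The contribution of $k\ge2^J$ therefore tends to zero almost surely as $J\to\infty$, uniformly in $n$. ∎

**Proof of Lemma 1.** For $z\in\mathbb F_2^{m-1}$, the map
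$$\pi_z(b,y)=(b+(y+z)\cdot y,\ y+z)$$
is a permutation of $\mathbb F_2^m$. As $z$ varies, $\pi_z(k)$ runs once through the coordinates retained by $S_k$.

Choose a piecewise constant orthogonal matrix $O^0(s)$ whose values are these $d/2$ permutation matrices. Require each value to occur on a subinterval of every plateau, and on a set of total length $2/d$. Choose an interval $I_0$, disjoint from $F$, strictly inside one such subinterval. Let $g_1,\dots,g_L$ be nonzero smooth functions with disjoint supports in $I_0$. For $\epsilon>0$ put
$$Y_i^\epsilon(s)=Y_i(s)+\epsilon\sum_lg_l(s)Z_i^{N+l}.$$
The covariance matrix of $Y^\epsilon(s)$ is $\{1+\epsilon^2|g(s)|^2\}I$.

Next choose a smooth path $O(s)$ in $SO(d)$. Up to signs of columns, require that $O=O^0$ outside a set of length $\delta$, and that $O(s)$ is the matrix $Q$ for $u(s)$ at each $s\in F$. This is possible because $SO(d)$ is connected. Column signs do not affect any of the quantities computed below.

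Let $D$ be diagonal with distinct positive entries $D_k$, and set
$$\tilde Y(s)=\{I+\epsilon'O(s)DO(s)^\top\}Y^\epsilon(s).$$
The first step eigenvalues of $B$ are $(1+\epsilon^2|g|^2)(1+\epsilon'D_k)^2$. Its eigenfunctions are $\sum_iO_{ik}(s)e_i$ and its scores are $(1+\epsilon'D_k)O_k(s)^\top Y^\epsilon(s)$.

Apart from the constant factor $1+\epsilon'D_k$, the $k$th score has coefficient vector
$$v_k(s)=O_k(s)\otimes(\chi(s),\epsilon g(s))\in\mathbb R^d\otimes\mathbb R^{N+L}.$$
Keeping $P$ second step terms projects $v_k(s)$ onto the leading $P$ eigenvectors of $M_k=\int v_kv_k^\top ds$. The second step eigenvalues are those of $(1+\epsilon'D_k)^2M_k$.

For fixed $\epsilon$, as $\delta\to0$, $M_k$ tends to the matrix $M_k^0$ formed with $O^0$. The range of $M_k^0$ is the orthogonal sum
$$(\operatorname{range}S_k\otimes\mathbb R^N)\ \oplus\ (O_k^0(I_0)\otimes\mathbb R^L),$$
which has dimension exactly $P^*$. Hence the leading rank $P^*$ projection of $M_k$ tends to the projection onto this range. At $s\in F$ we have $g(s)=0$, so the projected vector tends to $S_kQ_k\otimes(\chi(s),0)$. Multiplying the corresponding score by $Q_k$ and summing over $k$ gives $A_{u(s)}Y(s)$, as required in (ii).

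If $N=1$, then as $\epsilon\to0$, $M_k^0$ tends to $2/d$ times the projection onto $\operatorname{range}S_k\otimes\mathbb R^1$. This gives (iii).

Choose $\epsilon$ small, then $\delta$, and finally $\epsilon'$. The last choice is made after $O$ is fixed, so it also ensures the derivative bounds in (i). ∎

**Proof of Theorem 3.** *Step 1: Basis functions.* Let $w$ be proportional to $\sum_{l=0}^8(-1)^l\binom8l(8t-l)_+^3$, with $\int w^2=1$. It is a fourth difference of a cubic B-spline. Thus it is twice continuously differentiable, supported on $[0,1]$, cubic between multiples of $1/8$, and orthogonal to all cubics. Also $w_0=w(1/7)\ne0$.

For $j\ge1$ put $d_j=8^j$ and $W_{ji}(t)=w(8^jt-i)$, $0\le i<d_j$. Functions of lower level are cubic on each cell of level $j$. Hence the $e_{ji}=d_j^{1/2}W_{ji}$ are orthonormal, and, by integration by parts, their derivatives are mutually orthogonal.

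Relabel the cells of level $j$ by $\mathbb F_2^{3j}$, giving the label 0 to the cell containing $t_0$. Since $8^jt_0\equiv1/7$ modulo 1, we have $W_{j0}(t_0)=w_0$, and the other $W_{ji}$ vanish at $t_0$. With $\alpha=1/2$ in (a) and $\alpha=1$ in (b) and (c), put
$$c_j=(jd_j)^{-\alpha},\qquad\sigma_j=c_jd_j^{-1/2},\qquad X^0(t)=\sum_jc_j\sum_iZ_{ji}W_{ji}(t).$$
For orthonormal $Z_{ji}$,
$$\|X^0(t)-X^0(t')\|_2^2\le C\sum_jc_j^2\min(1,d_j|t-t'|)^2\le C|t-t'|^{2\alpha}.$$
If $\alpha=1$, the second derivatives of the covariance of $X^0$ are bounded by $C\sum j^{-2}$.

*Step 2: Coefficients.* In (a) and (b) take independent standard normal $Z_{ji}$. Then $X^0$ has continuous paths. Let $H_j$ be the set $H$ for $d=d_j$. Since $E|Z_{ji}|>1/2$, Chebyshev's inequality and the Borel-Cantelli lemma show that, almost surely for all large $j$,

$$\sum_{i\in H_j}|Z_{ji}|\ge d_j/4. \tag{9}$$

In (c) we use a martingale stopping device. Let $D_j(t)$ be the derivative of the sum of the first $j$ levels of $X^0$, with $D_0=0$. Let $\omega_{ji}$ be independent random signs. Define recursively
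$$\mathcal E_{ji}=\Big\{\sup_{\text{cell }(j,i)}|D_{j-1}|\le M\Big\},\qquad Z_{ji}=\omega_{ji}1(\mathcal E_{ji})/\Pr(\mathcal E_{ji})^{1/2}.$$
These variables are centered and orthonormal.

Suppose that $|Z_{li}|\le\sqrt2$ for $l<j$. Then $D_{j-1}$ oscillates by at most $C_1$ on each cell of level $j$. By the two orthogonality relations, both $ED_{j-1}(t)^2$ and $\int D_{j-1}^2$ are at most $C_2$. The constants $C_1,C_2$ depend only on $w$.

Choose $M>C_1$ with $C_2/(M-C_1)^2\le1/4$. If $\mathcal E_{ji}$ fails, then $|D_{j-1}|>M-C_1$ throughout the cell. Therefore $\Pr(\mathcal E_{ji})\ge3/4$, which continues the induction. Moreover, on every path $\mathcal E_{ji}$ fails for at most $d_j/4$ cells, so (9) holds for every path and every $j$. Finally,
$$\sup|D_j|\le\max\{\sup|D_{j-1}|,\ M+\sqrt2\sup|w'|\},$$
so $X^0$ has a nonrandom Lipschitz constant.

*Step 3: The process.* We build the levels in groups $J_{g-1}<j\le J_g$, with $J_0=0$. The levels already built have finitely many positive second step eigenvalues. Choose $J=J_g$ so large that the sum of $1/j$ over the new group is at least $g$, and that the further requirements below hold. Put $K_g=d_1+\cdots+d_J$.

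Choose a finite set $F_g$ and sign vectors $u_j(s)$ for the levels in the group, so that every combination of sign vectors occurs in every interval of length $1/g$. For each such level, apply Lemma 1 with $N=1$, $Z_i^1=Z_{ji}$, $P^*=P(K_g)$, $F=F_g$, $\ell=j+2$ and a small $\rho_j\le1/d_j$. The additional variables are new independent normals in (a) and (b), and new independent signs in (c). Call the result $B_j$, and set $X=\sum_j\sigma_jB_j$.

Take $\rho_j$ so small that the errors from Lemma 1 in level $j$ have absolute coefficient sums at most $2^{-j}$, in supremum norm. For the perturbation in (i), include derivatives up to order 2 in $t$ and $j+2$ in $s$, and the second derivatives of the covariance. The stated regularity of $X$ then follows from that of $X^0$.

Different levels are uncorrelated and lie in orthogonal spaces of functions of $t$. The first step eigenvalues of level $j$ lie in $[\sigma_j^2,2\sigma_j^2]$, and these intervals are disjoint. Thus (C.1) holds, and both steps of the expansion act separately on each level.

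We claim that each rule has a truncation $\Lambda_g$ that keeps all terms of the earlier groups, keeps $P^*$ or $d_j/2$ terms for each $k$ in the current group, and omits all later levels.

- For Rule A take $K=K_g$. It suffices that $K_g$ exceed all earlier second step ranks.
- For Rule B take $\eta=\sigma_J^2/(2d_J)$. By Lemma 1(iii), the leading $d_j/2$ eigenvalues for each $k$ in level $j$ lie in $[\sigma_j^2/d_j,3\sigma_j^2/d_j]$. They exceed $\eta$ exactly when $j\le J$. Take $J$ so large that all earlier positive eigenvalues exceed $\eta$, and take $\rho_j\sigma_j^2<\eta$ in the current group.
- For Rule C take $\eta=f_{K_g-1}$. Since $f_K$ is strictly decreasing, the rule selects $K_g$. The eigenvalue ranges give $c\sigma_J^2\le\eta\le C/(Jd_J)$, with constants independent of all choices. For large $J$, all earlier terms are kept and $2\eta\le1/d_J$. Take $\rho_j<c\sigma_J^2$. Since $\sum_p\gamma_{kp}\in[\sigma_j^2,2\sigma_j^2]$, Lemma 1(iii) gives $P_k=d_j/2$ in the current group.

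*Step 4: Divergence.* By Lemma 1 and (4), for $s\in F_g$,

$$X(t_0|s)-X_{\Lambda_g}(t_0|s)=\frac{w_0}2\sum_{J_{g-1}<j\le J_g}c_j\sum_{i\in H_j}u_{ji}(s)Z_{ji}+R_g(s). \tag{10}$$

The remainder collects the approximation errors and the terms $c_jZ_{j0}$ from the current and later levels. Hence $|R_g(s)|\le R$ for a single variable $R$ with $\|R\|_2<\infty$. In (c), $R$ is bounded.

In (a), the main term of (10) has variance $(w_0^2/8)\sum1/j\ge w_0^2g/8$ at every $s\in F_g$.

In (b) and (c), every interval of length $1/g$ contains an $s\in F_g$ with $u_{ji}(s)Z_{ji}=|Z_{ji}|$ for all terms of (10). By (9), the main term there has absolute value at least $|w_0|g/8$ for all large $g$.

The errors, and their second moments, are continuous in $s$. In each case, therefore, the set of $s$ at which the relevant quantity exceeds a given integer for some $g$ is open and dense. Intersecting over the integers completes the proof. ∎

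**Proof of Theorem 4.** We place block $g$ on the interval $T_g=[2^{-g},2^{1-g}]$ of values of $t$. Divide $T_g$ into $d=2^m$ cells of width $h=2^{-g}/d$. Let $W_i$ be rescaled translates to these cells of a fixed infinitely differentiable bump, and let $e_i$ be their normalizations. Put
$$c_g=2^{-g}h^\alpha,\qquad N=\lfloor h^{-\alpha/\beta}\rfloor.$$
Choose the $\chi_r$ with at most two nonzero at any point and with $l$th derivatives of order $N^l$.

Let $r^*$ be uniform on $\{1,\dots,N\}$. Let $\theta_r$ be $1+N^{1/q}1\{r^*=r\}$ divided by its 2-norm, which lies in $[1,2]$. For $r\le N$ put $Z_i^r=\theta_r\omega_i^r$, with independent random signs $\omega_i^r$. Use new independent signs for $r>N$, and make the blocks independent. All these variables are orthonormal. Since $\|\theta_r\|_q\le2$, Khintchine's inequality conditional on the $\theta_r$, followed by Minkowski's inequality, gives (C.4).

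The block $c_g\sum_iY_i(s)W_i(t)$ has $C^\alpha$ norm in $t$ and $C^\beta$ norm in $s$ at most $C2^{-g}$. Since $q\beta>1$, its paths are also bounded by $Cc_gN^{1/q}\le C2^{-g}$.

Choose $K$ so large that it includes this block and $P(K)\ge Nd/2$. Apply Lemma 1 with $P^*=P(K)$, with every sign vector occurring on every plateau, and with $\rho$ small enough to preserve the preceding bounds. Let $X$ be the sum of the perturbed blocks, scaled as above. If $d$ increases fast enough with $g$, their eigenvalue ranges are disjoint and (C.1) holds.

All other blocks, and their eigenfunctions, vanish on $T_g$. Take $t$ at the peak of $W_0$, and take $s\in F$ on plateau $r^*$ with signs matching $Z^{r^*}$. By (4), the absolute error there is at least
$$c\,c_g(d/2-1)N^{1/q}-1.$$
For fixed $g$, this grows like $d^{1-\alpha+\alpha/(q\beta)}$, and the exponent is positive. Choosing $d$ large makes the error exceed $g$ on every path. ∎

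**Proof of Theorem 5.** Let $\sigma_j=2^{-j}$, and choose $\eta_j\downarrow0$ with $r(\eta_j)\le\sigma_j^2/j$. Apply Lemma 1 with $d=2$, $N=1$, the functions $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$, independent normal variables, $P^*=P(\lceil1/\eta_j\rceil)$ and $\ell=j$. Take a set $F_j$ that meets every interval of length $1/j$, and a sufficiently small $\rho_j<\eta_j$. Then $X=\sum\sigma_jB_j$ has infinitely differentiable paths and satisfies (C.1).

At $\eta=\eta_j$, Rule A keeps at most $P^*$ terms for each $k$ in block $j$. By Lemma 1(iii), Rules B and C keep at most one. The identity
$$E\int\{X(t|s)-X_\Lambda(t|s)\}^2dt=\sum_{(k,p)\notin\Lambda}\gamma_{kp}\psi_{kp}(s)^2$$
shows that omitting more terms only increases the error. For $d=2$, the expression (4) has variance $1/2$. So for small $\rho_j$ the error is at least $\sigma_j^2/4\ge jr(\eta_j)/4$ on $F_j$. The category argument at the end of the proof of Theorem 3 gives the conclusion. ∎

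**Proof of Proposition 1.** By Lemma 2, omitting $k>K$ costs at most $CK^{-\alpha}$.

The standard eigenvector perturbation bound (Bosq 2000, Lemma 4.3) gives, for $k\le K$,
$$\min_\pm\|\phi_k(\cdot|s)\pm\phi_k(\cdot|s')\|_{L^2[0,1]}\le C|s-s'|^\beta/\Delta_K.$$
When the right side is below 1, continuity along the segment from $s$ to $s'$ shows that the minimum is attained by the difference. Otherwise the difference has norm at most 2. Hence $\|\xi_k\|_{C^\beta}\le C/\Delta_K$, and Lemma 2 applied to $\xi_k$ gives
$$\sup_s\|(I-\Pi_k^\Lambda)\xi_k(s)\|_2\le CP^{-\beta}/\Delta_K.$$
Finally, $\lambda_k(s)\ge\Delta_K$ for $k\le K$, so $\sum_{k\le K}|\phi_k(t|s)|\le\{KG(t,t|s)/\Delta_K\}^{1/2}$. Multiplying the last two bounds completes the proof. ∎

**Proof of Proposition 2.** Apply Lemma 2 to $t\mapsto X(t|\cdot)\in L^2(\Omega\times[0,1])$. This gives (5) for the marginal eigenpairs, with sets $\mathcal K_j$ that do not depend on $s$.

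Now $\int E\xi_k^2ds=\lambda_k$, and every mean square Sobolev norm of $\xi_k$ is bounded uniformly in $k$. Interpolation bounds its first order Sobolev norm by $C_\epsilon\lambda_k^{1/2-\epsilon}$, for any $\epsilon>0$. By Sobolev embedding, the same bound holds for $\|\sup_s|\Pi\xi_k(s)|\|_2$, for every projection $\Pi$.

The set $\mathcal K_j$ therefore contributes at most $C2^j\tau_j^{1/2-\epsilon}$ to the 2-norm of the uniform error. This is summable for small $\epsilon$. The case $\Pi=I$ shows that $\sum\xi_k\phi_k$ converges uniformly. Its sum equals $X$ almost everywhere, and hence everywhere by mean square continuity. For fixed $k$, the residual $(I-\Pi_k^{\Lambda_n})\xi_k$ tends to zero in the first order Sobolev norm, by dominated convergence. ∎
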